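# SHARP CONDITIONS ON THE DERIVATIVE ERRORS OF AN ULM-NEWTON-LIKE METHOD IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inexact the derivative may be in an Ulm-Newton-like method, when the true derivative is invertible and center-Lipschitz at the solution. At step $n$ the error is bounded by a factor $q_n\ge1$ times a power of the residual, with exponent $\alpha$ in norm and exponent $\beta$ in the direction of the solution, where $0<\alpha\le\beta\le1$. Local convergence is guaranteed if and only if $\sum\tau^{-n}\log q_n<\infty$, where $\tau=\min\{1+\beta,(1+\sqrt{1+8\alpha})/2\}$, and $\tau$ is then the exact worst-case R-order. For $\beta=1$ and bounded $q_n$ we also treat general error moduli and all methods built from boundedly many evaluations, linear combinations and products per step. We characterize the moduli that permit an R-order above one in every Banach space. The lower bound comes from a quadratic equation in $\ell^2$.

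*2010 Mathematics Subject Classification.* 65J15, 65H10, 65Y20, 49M15.

*Key words and phrases.* Ulm's method; Banach space; Brjuno condition; Dennis–Moré condition; lower bounds.

## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be Banach spaces, let $\Omega\subseteq\mathcal B_1$ be open and convex, and let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable. Our subject is the iterative computation of a solution $x_*$ of
$$F(x)=0\tag{1.1}$$
at which the bounded inverse $\Gamma=F'(x_*)^{-1}$ exists.

When (1.1) comes from a differential or integral equation, a Newton step has two main costs: forming the derivative and solving a linear equation. Ulm [14] and Moser [10] removed the second by updating an approximate inverse. The semi-local theory of Ulm's method is developed in [7, 8, 12]. To reduce the first cost as well, one uses
$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nA_{n+1}B_n,\tag{1.2}$$
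where $A_n$ approximates $F'(x_n)$. Its local convergence was studied by Shen, Wei and Peng [13] and, under generalized center conditions, by Argyros and George [2]. A version with divided differences appears in [1]. The accuracy required in [2] is
$$\|\Gamma(A_n-F'(x_n))\|\le q_n\|\Gamma F(x_n)\|,\qquad \sup_n q_n<\infty.\tag{1.3}$$

The Newton-like method
$$x_{n+1}=x_n-A_n^{-1}F(x_n)\tag{1.4}$$
needs much less. By the work of Dennis and Moré [6] (see also [5]), its rate is governed by the accuracy of $A_n$ in a single direction. To find out how far (1.3) can be relaxed for (1.2), we fix $0<\alpha\le\beta\le1$ and arbitrary numbers $q_n\ge1$, and assume for $n\ge1$ that
$$\begin{aligned}\|\Gamma(A_n-F'(x_n))\|&\le q_n\|\Gamma F(x_n)\|^{\alpha},\\ \|\Gamma(A_n-F'(x_n))(x_n-x_*)\|&\le q_n\|\Gamma F(x_n)\|^{\beta}\,\|x_n-x_*\|.\end{aligned}\tag{1.5}$$
For $\beta=\alpha$ the second line follows from the first. Put
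$$\tau=\min\Big\{1+\beta,\ \frac{1+\sqrt{1+8\alpha}}2\Big\}.$$
Under a center-Lipschitz condition on $F'$ we prove the following.

- Local convergence of (1.2) is guaranteed exactly when $\sum\tau^{-n}\log q_n<\infty$, and the worst-case R-order is then $\tau$. In particular, boundedness in (1.3) can be weakened to $\sum2^{-n}\log q_n<\infty$ and no further, even if every $A_n$ is exact in the direction $x_n-x_*$.
- For $\alpha=\beta=1$ we find the worst-case radius of convergence up to a factor independent of $\{q_n\}$.
- Let $\beta=1$, let $\{q_n\}$ be bounded, and replace the power $\alpha$ by a modulus $w(t)\ge t$. Then (1.4) remains quadratic. Inverse-free methods, as defined in Section 3, can keep an R-order above one in every Banach space exactly when $w$ satisfies an averaged Hölder condition.

The earlier local results on (1.2) known to us give sufficient conditions only. Our series is of the type introduced by Brjuno [3] for small divisor problems, where its sharpness was proved by Yoccoz [15]. Section 3 uses the idea of chain examples from optimization [4, 11], together with the observation, familiar from [9], that one multiplication at most doubles a degree.

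Section 2 treats method (1.2), Section 3 treats general inverse-free methods, and Section 4 contains examples.

## 2. Local Convergence Analysis

All logarithms are to base 2, and $U(x,r)$ is the open ball with center $x$ and radius $r$. A sequence converges to $x_*$ *with R-order* $\tau$ if $\|x_n-x_*\|\le\theta^{\tau^n}$ for some $\theta\in(0,1)$ and all large $n$. We assume that, for some $L\ge0$ and $0<R\le1$,
$$\|\Gamma(F'(x)-F'(x_*))\|\le L\|x-x_*\|\quad\text{for } x\in U(x_*,R)\subseteq\Omega.\tag{2.1}$$
Set $A_0=F'(x_0)$ and $q_0=1$, and define
$$M=1+2L,\qquad S=\sum_{n\ge0}\tau^{-n}\log q_n,\qquad \rho=(40M\,2^S)^{-2/(\tau-1)}.$$
By the definition of $\tau$,
$$0<\tau-1\le\beta,\qquad \tau(\tau-1)\le2\alpha,\tag{2.2}$$
and at least one of the two upper bounds is attained. The initial data are measured by the condition
$$\|x_0-x_*\|\le r,\qquad\|I-B_0A_0\|\le r.\tag{2.3}$$

Replacing $F,A_n,B_n$ by $\Gamma F,\Gamma A_n,B_nF'(x_*)$ changes neither the iterates nor the hypotheses. In convergence proofs we therefore take $F'(x_*)=I$. Then (1.2) gives
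$$I-B_{n+1}A_{n+1}=(I-B_nA_{n+1})^2,\tag{2.4}$$
$$I-B_{n+1}=(I-B_n)^2+B_n(A_{n+1}-I)B_n.\tag{2.5}$$
Write $e_n=x_n-x_*$, $r_n=\|e_n\|$ and $\gamma_n=\|I-B_nA_n\|$. We first estimate a single step.

**Lemma 2.1.** *Assume (1.5), (2.1), $F'(x_*)=I$ and $r_n<R$. Then*
$$\|A_n-I\|\le Mq_nr_n^\alpha.\tag{2.6}$$
*If also $\gamma_n\le1$ and $Mq_nr_n^\alpha\le\frac12$, then $\|B_n\|\le4$ and*
$$r_{n+1}\le(\gamma_n+4Mq_nr_n^\beta)\,r_n.\tag{2.7}$$
*If in addition $r_{n+1}<R$, then*
$$\gamma_{n+1}\le(\gamma_n+4Mq_nr_n^\alpha+4Mq_{n+1}r_{n+1}^\alpha)^2.\tag{2.8}$$

*Proof.* Integrating (2.1) gives $\|F(x_n)-e_n\|\le Lr_n^2/2$, so $\|F(x_n)\|\le(1+L/2)r_n$. Together with (1.5) and (2.1), this yields (2.6) and
$$\|F(x_n)-A_ne_n\|\le Mq_nr_n^{1+\beta}.$$
Under the further hypotheses, the Banach lemma gives $\|A_n^{-1}\|\le2$. Hence $\|B_n\|\le\|B_nA_n\|\|A_n^{-1}\|\le4$. Now (2.7) follows from
$$e_{n+1}=(I-B_nA_n)e_n-B_n(F(x_n)-A_ne_n),$$
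and (2.8) follows from (2.4) and (2.6). □

**Theorem 2.2.** *Assume (1.5), (2.1) and $S<\infty$. If (2.3) holds with $0<r<\min\{\rho,R\}$, then method (1.2) is well defined, $B_n\to\Gamma$, and*
$$\|x_n-x_*\|\le\min\{r,(r/\rho)^{\tau^n}\}.$$
*Moreover, for each $d\in(0,1)$ there is $r>0$ such that $x_n\to x_*$ with R-order $\tau$ whenever $\|x_0-x_*\|\le r$ and $\|I-B_0A_0\|\le d$.*

*Proof.* The numbers $p_n=2\log(40Mq_0q_1\cdots q_n)$ are nondecreasing, and $\sum_{n\ge0}\tau^{-n-1}p_n=\log(1/\rho)$. Put
$$a=\log(\rho/r),\qquad l_n=a\tau^n+\sum_{j\ge n}\tau^{n-j-1}p_j,\qquad g_n=l_{n+1}-l_n.$$
Then $l_0=\log(1/r)$, $l_{n+1}=\tau l_n-p_n$, and
$$g_n=(\tau-1)l_n-p_n\ge(\tau-1)a\tau^n>0.$$
From (2.2) and the identity $g_{n+1}=\tau g_n+p_n-p_{n+1}$ we obtain
$$g_n\le\beta l_n-p_n,\qquad g_{n+1}\le2\alpha l_n-p_{n+1},\qquad g_{n+1}\le2g_n.\tag{2.9}$$
We show by induction that
$$r_n\le2^{-l_n},\qquad\gamma_n\le\tfrac12\,2^{-g_n}.\tag{2.10}$$
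For $n=0$ this follows from (2.3), since $g_0\le l_0-1$. Suppose that it holds for $n$. The second inequality of (2.9) gives
$$4Mq_j2^{-\alpha l_n}\le\tfrac1{10}\,2^{-g_{n+1}/2}\qquad(j=n,\ n+1),\tag{2.11}$$
so Lemma 2.1 applies. The first gives $4Mq_nr_n^\beta\le\frac12\,2^{-g_n}$. Thus $r_{n+1}\le2^{-l_{n+1}}\le2^{-l_n}$ by (2.7). The third, combined with (2.8) and (2.11), gives
$$\gamma_{n+1}\le\big(\tfrac12+\tfrac1{10}+\tfrac1{10}\big)^22^{-g_{n+1}}\le\tfrac12\,2^{-g_{n+1}}.$$
This proves (2.10) and the error estimate. By (2.6) and (2.11) we have $A_n\to I$. Since $\gamma_n\to0$, also $B_n\to I$.

For the last assertion, note that the argument did not use $q_0=1$ or $A_0=F'(x_0)$. It can therefore be started at any index $m$, with the radius $\rho_m$ belonging to
$$S_m=\sum_{j\ge0}\tau^{-j}\log q_{m+j}=o(\tau^m).$$
As $\tau\le2$, we can fix $m$ with $2d^{2^m}<\min\{\rho_m,R\}$. Applying Lemma 2.1 $m$ times gives $r_m\le r$ and $\gamma_m\le d^{2^m}+o(1)$ as $r\to0$, uniformly in the data. For small $r$ both are at most $2d^{2^m}$, and the first assertion applies from index $m$. □

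For the converse we need errors that damage $B_n$ although they vanish in the direction $x_n-x_*$. Call a linear map $T$ of Euclidean $\mathbb R^3$ a *turn* if its range is a plane, it acts on this plane as a rotation through $\pm120^\circ$, and $\|T\|\le2$. The square of a turn is a turn with the same plane.

**Lemma 2.3.** *Let $T$ be a turn and let $x\ne0$ lie in its plane. Let $B=I-\varepsilon T$ with $0<\varepsilon\le\frac14$, and let $\delta\ge\varepsilon^2$. Then there are a matrix $A$ and a turn $\widetilde T$ such that*
$$Ax=x,\qquad\|A-I\|\le16\delta,\qquad2B-BAB=I-\delta\widetilde T,\qquad\|\delta\widetilde Tx\|\ge\tfrac12\varepsilon^2\|x\|.$$

*Proof.* Let $\Pi$ be the plane of $T$. We have $\|B^{-1}\|\le2$, and $y=B^{-1}x=x+\varepsilon Ty$ lies in $\Pi$. Put $z=T^2y$. Then $\|z\|=\|y\|$ and $y+Ty+z=0$, so
$$x=(1+\varepsilon)y+\varepsilon z,\qquad\|x\|\le(1+\varepsilon)\|y\|.$$
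Let $\widetilde\Pi$ be the plane spanned by $z$ and a normal to $\Pi$. Define $\widetilde T$ to be a rotation through $120^\circ$ on $\widetilde\Pi$, and set $\widetilde Ty=(\varepsilon^2/\delta)z$. The vector $y^\perp=y+z/2$ is orthogonal to $\widetilde\Pi$, and
$$\|\widetilde Ty^\perp\|\le\tfrac32\|y\|=\sqrt3\,\|y^\perp\|.$$
Hence $\|\widetilde T\|\le\sqrt{1+3}=2$, so $\widetilde T$ is a turn. Set
$$A=I+B^{-1}(\delta\widetilde T-\varepsilon^2T^2)B^{-1}.$$
Then $Ax=x$ and $\|A-I\|\le4(2\delta+2\varepsilon^2)\le16\delta$. The third assertion follows from (2.5). Finally,
$$\delta\widetilde Tx=(1+\varepsilon)\varepsilon^2z+\varepsilon\delta\widetilde Tz.$$
The component of this vector orthogonal to $\widetilde Tz$ has length $\frac{\sqrt3}2(1+\varepsilon)\varepsilon^2\|y\|\ge\frac12\varepsilon^2\|x\|$. □

**Theorem 2.4.** *Let $F(x)=x$ on Euclidean $\mathbb R^3$ and let $0<r\le\frac14$. There are data $x_0,B_0$ satisfying (2.3) and matrices $A_n$ satisfying (1.5) such that the iterates of (1.2) have the following properties.*

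(i) *$\|x_n\|\ge\theta^{\tau^n}$ for some $\theta>0$ and all $n$.*

(ii) *If $S>3\log(1/r)+9/(\tau-1)$, in particular if $S=\infty$, then $\|x_n\|\to\infty$.*

*If $\tau(\tau-1)=2\alpha$, one can also require $A_nx_n=F'(x_n)x_n$ for all $n$.*

*Proof. Case 1: $\tau(\tau-1)=2\alpha$.* We arrange that $B_n=I-\varepsilon_nT_n$ with turns $T_n$. Then $x_{n+1}=\varepsilon_nT_nx_n$ lies in the plane of $T_n$. Start with $\varepsilon_0=r$, a turn $T_0$ of norm 1, and a vector $x_0$ of length $r$ in its plane.

For $n\ge1$ put $v_n=q_n\|x_n\|^\alpha$. As long as $v_n<32$, take
$$\varepsilon_n=\max\{\varepsilon_{n-1}^2,\ v_n/128\}\le\tfrac14.\tag{2.12}$$
If $\varepsilon_n=\varepsilon_{n-1}^2$, use $A_n=I$ and $T_n=T_{n-1}^2$. Otherwise use Lemma 2.3 with $\delta=\varepsilon_n$. In both situations $A_nx_n=x_n$, condition (1.5) holds, and
$$\tfrac12\varepsilon_{n-1}^2\|x_n\|\le\|x_{n+1}\|\le\|x_n\|.\tag{2.13}$$

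If there is a first index $n$ with $v_n\ge32$, use Lemma 2.3 there with $\delta=2$, which (1.5) permits, and take $A_j=I$ for $j>n$. Then $I-B_{n+j}=(2T_n)^{2^j}$, and $x_{n+1}$ is a nonzero vector in the plane of $T_n$. Hence $\|x_j\|\to\infty$, and (i) and (ii) hold.

Suppose that there is no such index, and put $l_n=\log(1/\|x_n\|)\ge0$. By (2.12) and (2.13),
$$l_{n+2}\le l_{n+1}+2\alpha l_n-2\log q_n+15\qquad(n\ge1).$$
Also $l_1=2\log(1/r)$ and $l_2\le4\log(1/r)+1$. The nonnegative numbers $\sigma_n=\frac12(l_{n+1}+(\tau-1)l_n)$ therefore satisfy
$$\sigma_1\le3\log(1/r)+1,\qquad\sigma_{n+1}\le\tau\sigma_n-\log q_n+8.\tag{2.14}$$
Dividing by $\tau^n$ and summing gives
$$0\le\tau^{-n}\sigma_{n+1}\le3\log(1/r)+\frac9{\tau-1}-\sum_{j=1}^n\tau^{-j}\log q_j.$$
Thus $l_n=O(\tau^n)$, which proves (i). The same inequality shows that this alternative is impossible under the hypothesis of (ii).

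*Case 2: $\tau=1+\beta$.* Choose $\varepsilon_n$ by the same rules, now with $v_n=q_n\|x_n\|^\beta$ and $B_n=(1-\varepsilon_n)I$. In place of Lemma 2.3 use
$$A_n=\Big(1+\frac{\varepsilon_n-\varepsilon_{n-1}^2}{(1-\varepsilon_{n-1})^2}\Big)I.\tag{2.15}$$
Whenever $A_n\ne I$, we have $\|A_n-I\|\le2\varepsilon_n\le v_n$ and $\|x_n\|\le1$, so (1.5) holds. If some $v_n\ge32$, the iterates tend to infinity as before. Otherwise $\|x_{n+1}\|=\varepsilon_n\|x_n\|$ and (2.12) give (2.14) with $\sigma_n=l_n$, and we conclude as in Case 1. □

For the exponents of (1.3), the radius can be located more closely.

**Theorem 2.5.** *Let $\alpha=\beta=1$, and put $\bar q_n=\max_{j\le n}q_j$ and $\Lambda=\prod_{n\ge0}\bar q_n^{\,2^{-n-1}}$. Under (1.5), (2.1) and (2.3), method (1.2) converges with R-order 2 if $r<\min\{R,1/(10M\Lambda)\}$. If $128/\Lambda<r\le\frac14$, it can diverge under these conditions for $F(x)=x$.*

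*Proof.* Put $d_n=\|I-B_n\|+Lr_n$. Since $\|B_0\|\le4$, we have $d_0\le(1+5L)r\le5Mr$. As long as $d_n\le1$, the identity $e_{n+1}=(I-B_n)e_n-B_n(F(x_n)-e_n)$, together with (2.5) and (2.6), gives
$$r_{n+1}\le d_nr_n,\qquad d_{n+1}\le d_n^2+5Mq_{n+1}r_{n+1}.$$
Let $c_n=5M(q_0+\dots+q_n)\le5M2^n\bar q_n$, $t_0=r$ and $t_{n+1}=c_nt_n^2$. Since $c_n$ increases,
$$(c_nt_n)^{2^{-n}}\le r\prod_{j\ge0}c_j^{2^{-j-1}}\le10M\Lambda r<1.$$
Induction now gives $r_n\le t_n$ and $d_n\le c_nt_n$, which proves convergence.

For divergence, use Case 2 of the preceding proof. Suppose that $v_n<32$ for all $n$. Then
$$\frac{\varepsilon_n}{\|x_n\|}=\max\Big\{\frac{\varepsilon_{n-1}}{\|x_{n-1}\|},\frac{q_n}{128}\Big\}\ge\frac{\bar q_n}{128}.$$
Hence $l_{n+1}\le2l_n-\log\bar q_n+7$ for $n\ge0$. Summation gives $\log\Lambda\le\log(1/r)+7$, contrary to the choice of $r$. □

**Remark 2.6.**

(a) If $\beta=1$, then $\tau(\tau-1)=2\alpha$. So even with $q_n=1$ and no error at all in the direction $x_n-x_*$, the exponent 1 in (1.3) cannot be lowered without losing order 2. In that example $\|A_n-I\|\le\frac18$, and one step of (1.4) with the same $A_n$ would solve the equation exactly.

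(b) Directional accuracy does help when $\alpha<1$. It raises the order from $1+\alpha$ up to $(1+\sqrt{1+8\alpha})/2$.

(c) The numerical constants have not been optimized. For bounded $q_n$ we do not claim larger radii than those in [2].

## 3. General Inverse-Free Methods

We now ask whether another inverse-free method can make better use of directional accuracy. Let $w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w(0)=0$ and $w(t)\ge t$ for small $t$. Suppose that the derivative is available through operators $A(x)$ such that, for a constant $q$,
$$\begin{aligned}\|\Gamma(A(x)-F'(x))\|&\le q\,w(\|x-x_*\|),\\ \|\Gamma(A(x)-F'(x))(x-x_*)\|&\le q\|x-x_*\|^2.\end{aligned}\tag{3.1}$$
Put $N=1+q+2L$. With $F'(x_*)=I$ and $e=x-x_*$ small, (2.1) and (3.1) give
$$\|A(x)-I\|\le Nw(\|e\|),\qquad\|F(x)-A(x)e\|\le N\|e\|^2.\tag{3.2}$$
Hence method (1.4) with $A_n=A(x_n)$ converges locally and quadratically for every $w$.

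Fix an integer $s\ge2$. An *inverse-free method* stores vectors and operators, initially $x_0$, $B_0$ and $I$. One *step* consists of at most one product of two stored operators and at most $s$ further operations, in any order. The further operations are:

- evaluating $F$ or $A$ at a stored vector;
- applying a stored operator to a stored vector;
- forming a linear combination of stored vectors or of stored operators;
- in a Hilbert space, forming the adjoint of a stored operator, or the operator $\langle\cdot,y\rangle z$ from stored vectors $y,z$.

All results are stored. The operations and the scalar coefficients may be chosen by any rule, even one that knows $x_*$. The approximation after each step is any stored vector, and R-order is measured per step. This covers (1.2), repeated updates of $B_n$, Krylov subspace solvers and rank-one updates.

Choose $\bar u\ge0$ such that $t\le w(t)\le\frac12$ for $t\le2^{-2^{\bar u}}$. For $u,K\ge\bar u$ define
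$$h(u)=u-\log\log\frac1{w(2^{-2^u})},\qquad H(K)=\int_{\bar u}^Kh(u)\,du.$$
At $t=2^{-2^u}$ we have $w(t)=t^{2^{-h(u)}}$, so $H(K)=O(K)$ is an averaged Hölder condition. By the assumptions on $w$,
$$0\le h(u)\le u,\qquad h(u+v)\le h(u)+v\quad(v\ge0).\tag{3.3}$$

**Theorem 3.1.** (a) *Assume (2.1) and (3.1). If $x_0$ and $B_0$ are close enough to $x_*$ and $\Gamma$, an inverse-free method reaches error at most $2^{-2^K}$ within*
$$H(K)+cK+O(1)$$
*steps as $K\to\infty$, where $c$ is an absolute constant.*

(b) *For every such $w$ there are a quadratic map $F:\ell^2\to\ell^2$ and operators $A(x)$ satisfying (2.1) and (3.1) on all of $\ell^2$, with $L=4$ and $q=2$, for which the following holds. For each $\eta\in(0,1)$, every inverse-free method started from $x_0=0$, $B_0=I$ needs at least*
$$(1-\eta)H(K)-CK-O(1)$$
*steps to reach that error, where $C$ depends only on $\eta$ and $s$. The example can be chosen with $\|x_0-x_*\|$ and $\|B_0-\Gamma\|$ arbitrarily small.*

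*Consequently, if $H(K)=O(K)$, the method in* (a) *has an R-order above one. Otherwise no inverse-free method has an R-order above one on the problem in* (b).

*Proof.* (a) Take $F'(x_*)=I$. Choose $0<t_0<\min\{R,2^{-2^{\bar u}}\}$ with $36N^2w(t_0)\le1$. Put $t_{-1}=t_0$, $t_{k+1}=5Nt_k^2$, and
$$l_k=\log(1/t_k),\qquad\lambda_k=\log(1/w(t_k)),\qquad u_k=\log l_k.$$
The method proceeds in stages and maintains
$$\|x_k-x_*\|\le t_k,\qquad\|I-B_k\|\le4Nw(t_{k-1}).\tag{3.4}$$
For $k=0$ this is our requirement on the initial data.

At stage $k$ let $A=A(x_k)$ and $G=I-B_kA$. By (3.2) and (3.4), $\|A^{-1}\|\le2$ and
$$\|G\|\le6Nw(t_{k-1})\le w(t_{k-1})^{1/2}.$$
The classical product formula for the Neumann series gives
$$C_m:=\prod_{i=0}^{m-1}(I+G^{2^i})\,B_k=(I-G^{2^m})A^{-1}.$$
Take
$$\mu=\lceil1+\log(l_k/\lambda_{k-1})\rceil,\qquad\nu=\lceil1+\log(\lambda_k/\lambda_{k-1})\rceil\le\mu,$$
so that $\|G\|^{2^\mu}\le t_k$ and $\|G\|^{2^\nu}\le w(t_k)$. Set $x_{k+1}=x_k-C_\mu F(x_k)$ and $B_{k+1}=C_\nu$. By (3.2),
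$$\|x_{k+1}-x_*\|\le t_k^2+4Nt_k^2,\qquad\|I-B_{k+1}\|\le2Nw(t_k)+2w(t_k).$$
This proves (3.4) for $k+1$.

We compute $C_\mu F(x_k)$ by squaring $G$ repeatedly and applying each factor to a vector. The stage therefore takes $\mu+\nu$ steps plus an absolute constant. Since $l_k\ge2^k$, we reach $u_k\ge K$ after at most $K+1$ stages, and we stop there. The logarithms in $\nu$ telescope, so the values of $\nu$ sum to at most $3K+O(1)$.

Next, $l_k\le2l_{k-1}$ gives $\mu\le3+h(u_{k-1})$. For $k\ge1$ we have $0<u_k-u_{k-1}\le1$ and $u_k-u_{k-1}=1-O(2^{-k})$. Thus (3.3) implies
$$h(u_k)\le\int_{u_{k-1}}^{u_k}h(u)\,du+1+O(k2^{-k}).$$
Summing over the stages proves (a).

(b) *The equation.* Take a large $u_0\ge\bar u$, and set $t_0=2^{-2^{u_0}}$ and $m_0=0$. Define recursively
$$u_k=\log\log(1/t_k),\qquad h_k=h(u_k),\qquad\omega_k=w(t_k),\qquad D_k=\Big\lfloor\frac{2^{h_k}}{1+h_k}\Big\rfloor,$$
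$$t_{k+1}=t_k^2\,\omega_k^{D_k},\qquad m_{k+1}=m_k+D_k+1.$$
For $x=(\xi_0,\xi_1,\dots)\in\ell^2$ put
$$F(x)_i=\begin{cases}\xi_0-t_0,&i=0,\\ \xi_i-\xi_{i-1}^2,&i=m_k+1,\\ \xi_i-\omega_k\xi_{i-1},&m_k+2\le i\le m_{k+1}.\end{cases}$$
The unique zero $x_*=(\xi_i^*)$ has $\xi^*_{m_k}=t_k$. Its coordinates are positive, and each is at most half the preceding one. Hence
$$\|x_*\|\le2t_0,\qquad\|F'(x_*)-I\|\le\max\{2t_0,\omega_0\}.$$
Both bounds tend to zero as $u_0\to\infty$, so we may assume $\|\Gamma\|\le2$. Since $\|F'(x)-F'(y)\|\le2\|x-y\|$, condition (2.1) holds with $L=4$.

*The approximate derivative.* Let $V_j=\{x:\xi_i=0\text{ for }i>j\}$, with $V_{-1}=\{0\}$. If $x$ belongs to no $V_j$, put $A(x)=F'(x)$. Otherwise take the least $k$ with $x\in V_{m_k-1}$. Obtain $A(x)$ from the bidiagonal matrix $F'(x)$ by deleting the entries $-\omega_j$ in the rows $m_j+2,\dots,m_{j+1}$ for all $j\ge k$.

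In this case $\|x-x_*\|\ge t_k$, and
$$\|A(x)-F'(x)\|\le\omega_k=w(t_k),\qquad\|(A(x)-F'(x))(x-x_*)\|\le\Big(\sum_{i\ge m_k+2}(\xi_i^*)^2\Big)^{1/2}\le t_k^2.$$
Thus (3.1) holds with $q=2$.

*The progress of a method.* Say that the stored data are of *type* $(a,b)$ if all stored vectors lie in $V_a$, and all stored operators and their adjoints map $V_j$ into $V_{j+b}$ for every $j\ge a$. This property is preserved when $a$ or $b$ increases. An operator product turns type $(a,b)$ into type $(a,2b)$. If $b\ge1$, any other operation turns it into type $(a+b,b)$. Here we use that $F(V_a)\subseteq V_{a+1}$, that $A(x)$ is bidiagonal, and that a new rank-one operator and its adjoint have range in $V_a$.

Let $n_k$ be the step in which a vector outside $V_{m_k-1}$ is first produced. Up to and including the operation that produces it, the data are of type $(m_k,0)$. Indeed, for $x\in V_{m_k-1}$ we have $F(x)\in V_{m_k}$. Moreover, the entry of $A(x)$ in position $(j+1,j)$ vanishes for every $j\ge m_k$, because it was either deleted or equals $-2\xi_j=0$. The remaining operations preserve type $(m_k,0)$.

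By the end of step $n_k+j$, all stored vectors therefore lie in $V_a$ with
$$a\le m_k+s(2+4+\dots+2^{j+1})<m_k+4s\,2^j.$$
Leaving $V_{m_{k+1}-1}$ requires $a\ge m_k+D_k+1$. Hence, whenever step $n_{k+1}$ exists,
$$n_{k+1}-n_k\ge h_k-\log(1+h_k)-\log(4s)\ge(1-\eta)h_k-C',\tag{3.5}$$
where $C'$ depends only on $\eta$ and $s$.

*Summation.* We have
$$1\le u_{k+1}-u_k=\log(2+D_k2^{-h_k})\le1+\frac1{1+h_k}\le2.$$
By (3.3), the mean of $h$ on $[u_k,u_{k+1}]$ is at most $h_k+1$, so its integral there is at most $h_k+2$. Given $K\ge u_0$, choose $k$ with $u_k\le K<u_{k+1}$. Then $k\le K$, $h_k\le K$, and
$$H(K)\le H(u_0)+\sum_{j<k}h_j+3K+2.$$
Every vector in $V_{m_k-1}$ has error greater than $t_k\ge2^{-2^K}$. At least $n_k$ steps are therefore needed, and summing (3.5) proves (b).

Finally, an R-order above one amounts to reaching error $2^{-2^K}$ in $O(K)$ steps. This gives the last assertion. □

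**Remark 3.2.**

(a) If $H(K)/K\to\infty$, the two bounds agree asymptotically, and the optimal worst-case number of steps is $(1+o(1))H(K)$.

(b) The equation in Theorem 3.1(b) is polynomial. With exact derivatives and close initial data, (1.2) solves it with R-order 2. The loss is caused only by relaxing (1.3) to (3.1).

(c) The lower bound is infinite-dimensional and concerns the listed operations. It does not cover methods that work on individual matrix entries. The example can be rotated by any orthogonal map, so its bidiagonal form need not be visible in the given coordinates.

## 4. Numerical Examples

**Example 4.1.** Let $q_n=1$ and $\alpha=\frac12$. The worst-case R-order of (1.2) is $1.5$ for $\beta=\frac12$ and $(1+\sqrt5)/2=1.618\ldots$ for $\beta=1$. In the second case (1.4) is quadratic.

Now let $\alpha=\beta=1$. For $q_n=Q^n$ with $Q\ge1$ we get $\Lambda=Q$, so the worst-case radius is of order $1/Q$. For $q_n=2^{2^n/n^2}$, $n\ge1$, we get $S=\pi^2/6$, and local convergence with R-order 2 persists. For $q_n=2^{2^n/n}$, divergence occurs from arbitrarily accurate initial data.

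**Example 4.2.** A uniform bound on the errors does not restore order 2. Let $\alpha=\beta=1$, $S=\infty$ and $0<\delta\le\frac14$. For $F(x)=x$ on $\mathbb R$, take $x_0=\varepsilon_0\in(0,\frac14]$ and $B_0=1-\varepsilon_0$, and use (2.15) with
$$\varepsilon_n=\max\{\varepsilon_{n-1}^2,\ \min\{\delta,q_nx_n/2\}\}.$$
Then $|A_n-1|\le\min\{2\delta,q_nx_n\}$. Since $x_{n+1}\ge\delta x_n^2$ for $n\ge1$, we have $\log(1/x_n)=O(2^n)$.

If $q_nx_n<2\delta$ for all large $n$, the summation in Theorem 2.4 would give $S<\infty$. So $\varepsilon_n\ge\delta$ for infinitely many $n$. For these $n$ we have $x_{2n}\ge\delta^{2^n}x_n$, and hence $\log(1/x_{2n})=O(2^n)$. The R-order is at most $\sqrt2$.

**Example 4.3.** We apply Theorem 3.1 to three moduli, specified near zero, with $s$ fixed.

For $w(t)=t^\alpha$ we have $h=\log(1/\alpha)$. As $\alpha\to0$, the best worst-case R-order per step is $2^{(1+o(1))/\log(1/\alpha)}$. Method (1.2) guarantees only $1+2\alpha+O(\alpha^2)$ per iteration.

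For $w(t)=t^{1/\log\log(1/t)}$ we have $h(u)=\log u$. The optimal number of steps is $(1+o(1))K\log K$, so no R-order above one can be guaranteed.

Finally, define $w$ by $w(2^{-2^u})=2^{-2^{u-h(u)}}$, where
$$h(u)=\max_{j\ge2}\ \max\{0,\ j-|u-j^3|\}$$
and $j$ runs over the integers. Since $h$ is 1-Lipschitz, $w$ is nondecreasing. Since $h$ is unbounded, $w(t)$ is not $O(t^\alpha)$ for any $\alpha>0$. The $j$th peak of $h$ has area $j^2$, so $H(K)=O(K)$, and an R-order above one is still attainable.

## References

1. S. Amat, M. Grau-Sánchez, M. A. Hernández-Verón, M. J. Rubio, On a Moser–Steffensen type method for nonlinear systems of equations. arXiv:1506.05253.
2. I. K. Argyros, S. George, Extending the applicability of an Ulm-Newton-like method under generalized conditions in a Banach space. *Trans. A. Razmadze Math. Inst.* **174** (2020), no. 1, 15–22.
3. A. D. Brjuno, Analytical form of differential equations. *Trans. Moscow Math. Soc.* **25** (1971), 131–288.
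4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.
5. R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods. *SIAM J. Numer. Anal.* **19** (1982), 400–408.
6. J. E. Dennis, J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* **28** (1974), 549–560.
7. J. A. Ezquerro, M. A. Hernández, The Ulm method under mild differentiability conditions. *Numer. Math.* **109** (2008), 193–207.
8. O. H. Hald, On a Newton–Moser type method. *Numer. Math.* **23** (1975), 411–426.
9. H. T. Kung, A bound on the multiplicative efficiency of iteration. *J. Comput. System Sci.* **7** (1973), 334–342.
10. J. Moser, *Stable and Random Motions in Dynamical Systems.* Princeton University Press, Princeton, NJ, 1973.
11. Yu. Nesterov, *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.
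12. F. A. Potra, V. Pták, Nondiscrete induction and an inversion-free modification of Newton's method. *Časopis Pěst. Mat.* **108** (1983), 333–341.
13. W. P. Shen, T. T. Wei, L. H. Peng, An Ulm-like method for solving nonlinear operator equations. *J. Nonlinear Convex Anal.* **16** (2015).
14. S. Ulm, Iteration methods with successive approximation of the inverse operator. (Russian) *Eesti NSV Tead. Akad. Toimetised Füüs.-Mat.* **16** (1967), 403–411.
15. J.-C. Yoccoz, Petits diviseurs en dimension 1. *Astérisque* **231** (1995).
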